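# Efficiency and Sequenceability beyond Additive Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a sequence of sincere choices, agents take turns, and each picks a remaining object of highest marginal utility. Bouveret and Lemaître proved that, under additive preferences, such sequences produce every Pareto-optimal allocation and every competitive equilibrium from equal incomes. We extend both results, the second with arbitrary budgets, to a class of monotone utilities that we call *strictly coherent*. It includes the additive, responsive, conditionally lexicographic and matroid rank utilities. Among monotone utilities without ties, the class cannot be enlarged: for any other such utility, one additive opponent makes both results fail. With ties, we give exact characterizations for a robust form of sequenceability, which equals the usual one in the additive case.

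For monotone submodular utilities of curvature at most $c$, and any allocation, some sequence gives every agent at least a fraction $1/(1+c)$ of her utility in that allocation. This fraction is optimal. Finally, take $M$ objects and a fixed number $N$ of agents whose random utilities are independent, tie-free and invariant in law under renaming of the objects. The expected number of sequenceable allocations is then $\Theta(M^{h^2/12-(N-1)/3}e^{2h\sqrt M})$, where $h$ is the largest zero of the Hermite polynomial $\mathrm{He}_N$.

## 1 Introduction

This paper is about dividing indivisible objects among agents by a *sequence of sincere choices*, or picking sequence. An order of turns is fixed, and at each turn the designated agent takes the object she likes most among those left. An allocation that can arise in this way is *sequenceable*. We ask when a designer who uses only this protocol can still reach all the efficient allocations.

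Brams and King [5] linked sequenceability to an ordinal notion of efficiency. For additive utilities, ties allowed, Bouveret and Lemaître [4] proved that every Pareto-optimal allocation is sequenceable, but not conversely (see also Aziz *et al.* [1]). They proved the same implication for competitive equilibria from equal incomes (CEEI). Beynier *et al.* [3] then identified the sequenceable allocations as those with no strictly improving cycle of single-object trades.

The cycle argument behind these results carries over directly to responsive preferences. It is also at work in the study of conditionally lexicographic preferences by Fujita *et al.* [9] and by Coreno and Feng [8]. The latter show that these preferences form a maximal domain on which the absence of improving single-object cycles is equivalent to Pareto-optimality. To our knowledge, the domain on which Pareto-optimality implies sequenceability has not been determined.

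We improve the theorem of Bouveret and Lemaître in three ways, always assuming monotone utilities.

First, we extend it to *strictly coherent* utilities. Roughly, the objects that such an agent picks first from a set are those she would miss most. For a utility without ties, this condition is necessary and sufficient for the theorem to hold against all additive opponents. With ties, our characterizations are exact for *free* sequenceability, which asks that no partial execution compatible with the allocation be a dead end.

Second, we determine how much of the theorem survives for submodular utilities of curvature at most $c$. Every allocation can be matched, agent by agent, up to the optimal factor $1/(1+c)$. The additive case is $c=0$.

Third, we measure the gap between the theorem and its converse. The sizes of the levels in the "scale of efficiency" (non-sequenceable, sequenceable only, Pareto-optimal) were estimated in [4] by simulation. For independent, tie-free utilities that are symmetric in law, we compute the expected number of sequenceable allocations, which does not depend on the distributions. For uniform additive weights and a fixed number of agents, we show that with high probability almost no sequenceable allocation is Pareto-optimal.

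Section 2 presents the model, and Section 3 introduces coherence and a trading procedure. Pareto-optimality is treated in Section 4, competitive equilibria in Section 5, and random instances in Section 6. The asymptotic calculations are in the appendix.

## 2 Model and Definitions

There are $N\ge2$ agents and a set $\mathcal O$ of $M$ objects. An *allocation* $\pi=\langle\pi_1,\dots,\pi_N\rangle$ partitions $\mathcal O$ into possibly empty *shares*. Agent $i$ has a utility $u_i:2^{\mathcal O}\to\mathbb R^+$. Throughout, utilities are monotone for inclusion and vanish on $\emptyset$. We write $S+x$ for $S\cup\{x\}$, $S-x$ for $S\setminus\{x\}$, and $u(x\mid S)$ for $u(S+x)-u(S)$.

A utility is *additive* if $u(S)=\sum_{x\in S}u(x)$, and *strict*, or without ties, if distinct shares have distinct utilities. An allocation is *Pareto-optimal* if no allocation is at least as good for all agents and better for one.

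The *top objects* of agent $i$ in a set $R$, given that she holds $S$, are the maximizers of $u_i(x\mid S)$ over $x\in R$. We will often use the fact that a top object remains top when other objects are deleted from $R$.

**Definition 1.** An *execution* is a list of picks $(i_1,o_1),\dots,(i_t,o_t)$ in which each $o_s$ is a top object of $i_s$ among the objects not yet picked, given her earlier picks. It is *complete* if $t=M$, and it *follows* $\pi$ if $o_s\in\pi_{i_s}$ for all $s$. An allocation $\pi$ is:

- *sequenceable* if some complete execution follows it;
- *freely sequenceable* if every execution that follows it, including the empty one, extends to a complete execution that follows it.

For additive utilities, the first notion is that of [4]. Without additivity, it can exclude efficient allocations.

**Example 1.** Agent 1 values objects 1, 2, 3 at $5,4,3$. These values add up, except that object 2 is useless to her when she has object 1. Agent 2 is additive with weights $1,0,2$. The allocation $\langle\{2,3\},\{1\}\rangle$ is the only one with utilities at least $\langle7,1\rangle$, so it is Pareto-optimal. It is not sequenceable, because whoever starts takes an object from the other's share.

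## 3 Sequenceable allocations

### 3.1 Free sequenceability

After a first pick $(i,o)$, the protocol continues in the *residual instance* on $\mathcal O-o$. There agent $i$ has utility $u_i(\,\cdot+o)-u_i(o)$, and the other utilities are restricted to $\mathcal O-o$. Additivity and strictness are inherited.

**Lemma 1.** *Suppose that each utility is additive or strict, and let $\pi$ be sequenceable. If $o\in\pi_i$ is a top object of $i$ at the start, then some complete execution following $\pi$ begins with $(i,o)$. Consequently, $\pi$ is freely sequenceable.*

*Proof.* Take a complete execution following $\pi$, and move $(i,o)$ to the front. The picks that came after it are unaffected, and the earlier picks of other agents remain top. If $u_i$ is additive, so do the earlier picks of $i$. If $u_i$ is strict, she had no earlier pick, since $o$ was her only top object at her first turn. The last claim follows by induction on residual instances. ∎

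### 3.2 Coherent utilities

Fix a utility $u$ and a set $B\subseteq\mathcal O$. A *prefix* of $B$ is a set that the agent can hold after zero or more sincere picks when she is left alone with the objects of $B$.

**Definition 2.** Let $x,y$ be distinct objects of $B$. The triple $(B,x,y)$ is *critical* if $B$ has a prefix $S\subseteq B-x-y$ such that $x$ is the only top object in $B\setminus S$ given $S$. The utility $u$ is *coherent* if
$$u(B-y)\ \ge\ u(B-x)\qquad\text{for every critical triple }(B,x,y).$$
It is *strictly coherent* if all these inequalities are strict.

For strict utilities the two notions coincide.

**Example 2.** The first four families below are strictly coherent, and the fifth is coherent.

1. *Responsive* utilities, including all additive ones, satisfy $u(T+x)>u(T+y)\iff u(x)>u(y)$ whenever $x,y\notin T$. Apply this with $T=S$, then with $T=B-x-y$.

2. Let $u$ be a *matroid rank function*. In a critical triple, $x$ has marginal utility 1 given $S$, and all of $B-x$ is spanned by $S$. Thus $u(B-y)=u(S)+1$ and $u(B-x)=u(S)$.

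3. *Conditionally lexicographic* utilities [8, 9] come from a binary tree in which every branch tests each object once. A share goes left at a node if it contains the tested object. Of two shares, the better one goes left where their paths part. An agent alone with $B$ picks its objects in the order in which the path of $B$ tests them. If $x$ precedes $y$ in this order, then $B-y$ and $B-x$ part at $x$, where $B-y$ goes left.

4. Let one major object $a$ determine how the others are valued. Take additive utilities $w,w'$ on $\mathcal O-a$ and $K>w'(\mathcal O-a)$. Put $u(T)=K+w(T-a)$ if $a\in T$, and $u(T)=w'(T)$ otherwise. If $a\in B$, it is picked first, and its loss is strictly the worst. All other comparisons are additive.

5. *Cancelable* utilities [2], such as budget-additive and unit-demand ones, satisfy $u(T+x)>u(T+y)\Rightarrow u(x)>u(y)$ for $x,y\notin T$. A critical triple therefore has $u(x)>u(y)$, which rules out $u(B-x)>u(B-y)$.

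### 3.3 Trading cycles

Consider an execution in which each agent $i$ has picked a set $\rho_i$, and a set $R\neq\emptyset$ remains. Given an allocation $\pi$, which the execution need not follow, call $C_i=\pi_i\cap R$ the *claim* of $i$. Adapting a term of [4], we call the situation *frustrating* if no agent's claim contains one of her top objects in $R$.

**Lemma 2.** *In a frustrating situation there are a set $\Gamma$ of at least two agents, objects $y_i\in C_i$ for $i\in\Gamma$, and a rearrangement $(x_i)_{i\in\Gamma}$ of these objects such that, for each $i\in\Gamma$:*

- *$x_i\notin C_i$, and $x_i$ is a top object of $i$ in $R$ given $\rho_i$;*
- *the triple $((\rho_i\cup C_i)+x_i,\ x_i,\ y_i)$ is critical for $u_i$.*

*Proof.* Each agent $i$ with a nonempty claim selects a top object $x_i$ and points to the agent who claims it. Nobody points to herself, so there is a cycle $\Gamma$ of length at least two. Let $y_i$ be the object selected by the predecessor of $i$ on the cycle.

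Put $B=(\rho_i\cup C_i)+x_i$. At each earlier turn of $i$, every object of $B$ that she did not yet hold was available. Hence $\rho_i$ is a prefix of $B$. No object of $C_i$ is top in $R$, so $x_i$ is the only top object in $B\setminus\rho_i$. ∎

This gives the following version of Gale's top trading cycles [12]. Fujita *et al.* [9] use a similar version with conditional top objects.

> **Algorithm 1.** Given $\pi$, start from the empty execution. While objects remain:
>
> - if some agent has a top object in her claim, she picks it;
> - otherwise, the agents $i\in\Gamma$ of Lemma 2 pick their objects $x_i$, one after another.
>
> Return the resulting allocation $\rho$.

The $x_i$ are distinct, so all picks are sincere and $\rho$ is sequenceable. A step of the first kind changes none of the sets $\rho_i\cup C_i$. A step of the second kind replaces $y_i$ by $x_i$ in this set for each $i\in\Gamma$.

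## 4 Pareto-optimality

### 4.1 Characterization

We begin with the extension of [4, Proposition 7], which is the additive case of part (b).

**Proposition 1.** *Suppose that all utilities are coherent.*

*(a) For every allocation $\pi$, some sequenceable allocation $\rho$ satisfies $u_i(\rho_i)\ge u_i(\pi_i)$ for all $i$.*

*(b) If all utilities, with at most one exception, are strictly coherent, then every Pareto-optimal allocation is freely sequenceable.*

*Proof.* (a) By Lemma 2 and coherence, $u_i(\rho_i\cup C_i)$ never decreases during Algorithm 1. It equals $u_i(\pi_i)$ at the start and $u_i(\rho_i)$ at the end.

(b) Suppose that $\pi$ is not freely sequenceable. Take an execution following $\pi$ that cannot be completed, and extend it for as long as it can follow $\pi$. We reach a frustrating situation with $\rho_i\cup C_i=\pi_i$ for all $i$. Replacing $\pi_i$ by $\pi_i-y_i+x_i$ for each $i\in\Gamma$ gives another allocation. By coherence, nobody loses. Since $|\Gamma|\ge2$, some agent of $\Gamma$ is strictly coherent, and she gains. So $\pi$ is not Pareto-optimal. ∎

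For the converse, we generalize Example 1. Given a utility $u$ and distinct $x,y\in B\subseteq\mathcal O$, put $Z=\mathcal O\setminus B$. The *test instance* for $(B,x,y)$ has two agents. Agent 1 has utility $u$, and agent 2 is additive with these weights:

| object | $x$ | $y$ | in $Z$ | in $B-x-y$ |
|---|---|---|---|---|
| weight | 1 | 2 | 4 | 0 |

The *test allocation* is $\langle B-x,\ Z+x\rangle$.

**Lemma 3.** *(a) If $u(B-y)<u(B-x)$, the test allocation is Pareto-optimal.*

*(b) If $(B,x,y)$ is critical, the test allocation is not freely sequenceable.*

*Proof.* (a) A share worth at least $4|Z|+1$ to agent 2 contains $Z$ and at least one of $x,y$. If it contains $y$, then agent 1 gets at most $u(B-y)$, and loses. Otherwise agent 2 gets exactly $4|Z|+1$ and agent 1 gets a subset of $B-x$, so nobody gains.

(b) Let agent 2 pick $Z$, and then let agent 1 pick the prefix $S$ of Definition 2. This execution follows the test allocation. Now the only top object of agent 1 is $x$ and that of agent 2 is $y$, so no further pick follows it. ∎

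**Proposition 2.** *For any utility $u$, the following are equivalent.*

*(A) $u$ is coherent.*

*(B) Whenever one agent has utility $u$ and the others are additive, every Pareto-optimal allocation is freely sequenceable.*

*Proof.* Proposition 1(b) shows that (A) implies (B). If (A) fails, apply both parts of Lemma 3 to a critical triple that violates coherence. ∎

One might hope to rescue an incoherent agent by letting her choose less myopically. Define a *picking rule* as an arbitrary family of linear orders $\succ_S$ on $\mathcal O\setminus S$, one for each $S$. An agent who holds $S$ takes the $\succ_S$-best remaining object. For strict utilities, this freedom does not help.

**Proposition 3.** *Let agent 1 have a strict utility $u$ and use a fixed picking rule. Suppose that, against every sincere additive agent 2, every Pareto-optimal allocation is produced by some sequence. Then $u$ is coherent.*

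*Proof.* Fix $B$, and let $b_1,\dots,b_k$ be the order in which the rule takes its objects when agent 1 is alone with $B$. We first show that
$$u(B-b_s)>u(B-b_t)\qquad\text{whenever }t<s.\tag{1}$$

Suppose not, and put $x=b_t$ and $y=b_s$. By strictness and Lemma 3(a), the test allocation is Pareto-optimal, so some sequence produces it. In this sequence agent 1 picks only from $B$. Agent 2 takes only $x$ from $B$, and she cannot do so while $y$ is available. Hence agent 1 takes $b_1,b_2,\dots$ in order until she has $y$. She therefore takes $x$, a contradiction.

On the set $\{b_1,\dots,b_t,b_s\}$, the rule picks in the order listed. Applying (1) to this set gives
$$u(b_t\mid\{b_1,\dots,b_{t-1}\})>u(b_s\mid\{b_1,\dots,b_{t-1}\}).$$
So $b_1,\dots,b_k$ is also the unique sincere order on $B$. The critical triples on $B$ are thus the $(B,b_t,b_s)$ with $t<s$, and (1) proves coherence. ∎

### 4.2 Submodular preferences

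A utility is *submodular* if $u(x\mid S)\ge u(x\mid T)$ whenever $S\subseteq T$ and $x\notin T$. It has *curvature at most* $c\in[0,1]$ if, in addition, $u(x\mid S)\ge(1-c)u(x)$ whenever $x\notin S$. Every submodular utility has curvature at most 1, and curvature 0 means additivity.

The utilities of Example 1 are submodular, so some loss is unavoidable. We now determine it.

**Proposition 4.** *(a) Suppose that each $u_i$ is submodular with curvature at most $c_i$. For every allocation $\pi$, Algorithm 1 returns a sequenceable allocation $\rho$ with*
$$u_i(\rho_i)\ge\frac{u_i(\pi_i)}{1+c_i}\qquad\text{for all }i.$$

*(b) Let $0<c\le1$ and $\alpha>1/(1+c)$. There are an instance and an allocation $\pi$ such that no sequenceable allocation gives every agent $i$ at least $\alpha u_i(\pi_i)$. In this instance one utility is submodular with curvature at most $c$, and the others are additive.*

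The same ratio governs greedy maximization of one submodular function over a matroid. We borrow the curvature estimate and the use of geometric weights from that analysis, due to Conforti and Cornuéjols [7]. Here the guarantee must hold for all agents at once, and the example must defeat every sequence.

*Proof.* (a) Fix an agent and drop her index. The steps of the second kind pair each $x\in\rho\setminus\pi$ with an object $y\in\pi\setminus\rho$, bijectively. Let $g_x$ be the marginal utility of $x$ when she picked it, and put $G=\sum_{x\in\rho\setminus\pi}g_x\le u(\rho)$.

At the start of the step, $y$ was available and $x$ was top. Submodularity thus gives $u(y\mid\rho)\le g_x$. It also gives $u(x)\ge g_x$. Using curvature on the left and submodularity on the right, we get
$$u(\pi)+(1-c)G\ \le\ u(\pi\cup\rho)\ \le\ u(\rho)+G.$$
Therefore $u(\pi)\le u(\rho)+cG\le(1+c)u(\rho)$.

(b) By decreasing $c$ slightly if necessary, assume $c<1$. Let $w_j=(1-c)^{j-1}$ and $\delta>0$. The objects are $x_1,\dots,x_k,y_1,\dots,y_k$.

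Agent 1 gives weight $(1+\delta)w_j$ to $x_j$, weight 1 to $y_1$, and weight $w_j$ to $y_{j+1}$. Her utility for a share is its total weight, minus $cw_j$ for each pair $\{x_j,y_{j+1}\}$ that it contains. This utility is monotone and submodular, with curvature at most $c$.

For each $j$, an additive agent $a_j$ gives weight 1 to $x_j$, weight 2 to $y_j$, and weight 0 to everything else. Let $\pi$ give all the $y_j$ to agent 1, and $x_j$ to $a_j$.

Consider any complete execution in which every $a_j$ gets positive utility. Comparing marginal utilities shows:

$(*)$ Agent 1 never picks $y_{j+1}$ while $x_j$ is available.

Suppose that agent 1 picks $y_j$. Then $a_j$ must receive $x_j$, which she can pick only after $y_j$ is gone. So $x_j$ is still available, and by $(*)$ its marginal utility for agent 1 is $(1+\delta)w_j$. The marginal utility of $y_j$ must therefore exceed $w_j$. This means that $j\ge2$ and that agent 1 does not hold $x_{j-1}$. By $(*)$, $x_{j-1}$ has already gone to someone else.

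Thus agent 1 does not get $y_1$, and she gets at most one object of each pair $\{x_j,y_{j+1}\}$. The ratio of her utility to $u_1(\pi_1)$ is at most
$$\frac{(1+\delta)\sum_{j\le k}w_j}{1+\sum_{j<k}w_j}\ \xrightarrow[k\to\infty]{}\ \frac{1+\delta}{1+c}.$$
This is below $\alpha$ for small $\delta$ and large $k$. ∎

## 5 Competitive equilibria

**Definition 3.** An allocation $\pi$ is *competitive* if there are nonnegative prices $(p_o)$ and budgets $(b_i)$ such that each $\pi_i$ maximizes $u_i$ among the shares $S$ with $p(S)=\sum_{o\in S}p_o\le b_i$.

CEEI is the case of equal budgets. With ties, even a CEEI allocation can fail to be Pareto-optimal [4], so a separate argument is needed. Part (a) below extends [4, Proposition 9] and reuses its idea of adding prices along a cycle.

**Proposition 5.** *(a) If all utilities are strictly coherent, every competitive allocation is freely sequenceable.*

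*(b) If $u$ is not strictly coherent, then some two-agent instance, with utility $u$ and an additive utility, has a competitive allocation that is not freely sequenceable.*

*Proof.* (a) Suppose that a competitive allocation $\pi$ is not freely sequenceable, and take a cycle $\Gamma$ as in the proof of Proposition 1(b). Each $i\in\Gamma$ strictly prefers $\pi_i-y_i+x_i$ to $\pi_i$, so
$$p(\pi_i)-p_{y_i}+p_{x_i}>b_i\ge p(\pi_i).$$
Hence $\sum_{i\in\Gamma} p_{x_i}>\sum_{i\in\Gamma} p_{y_i}$. But both sums range over the same objects.

(b) Take a critical triple with $u(B-y)\le u(B-x)$. In its test instance, use the weights of agent 2 as prices, with $b_1=2$ and $b_2=4|Z|+1$. Each share of the test allocation costs exactly its owner's budget.

The share of agent 2 is optimal, since her utility equals her spending. Every share that agent 1 can afford lies in $B-x$ or in $B-y$, so $B-x$ is optimal for her. The test allocation is therefore competitive, and Lemma 3(b) applies. ∎

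Combining Lemma 1 with Propositions 2 and 5 gives a characterization for ordinary sequenceability.

**Corollary 1.** *Let $u$ be strict, and consider all instances in which one agent has utility $u$ and the others are additive. The following are equivalent.*

*(A) $u$ is coherent.*

*(B) In all these instances, every Pareto-optimal allocation is sequenceable.*

*(C) In all these instances, every competitive allocation is sequenceable.*

## 6 Random instances

We now ask how many of the $N^M$ allocations are sequenceable. Call a random instance *neutral* if the utilities are independent and almost surely strict, and the law of each is invariant under permutations of the objects. Additive utilities with independent uniform weights in $[0,1]$ are an example. In general, we require neither additivity, nor coherence, nor identical laws.

**Proposition 6.** *In every neutral instance, the expected number of sequenceable allocations is $s(N,M)=q_0(M)$. Here, for $0\le j<N$, we set $q_j(0)=1$ and, with $0^0=1$,*
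$$q_j(M)=\sum_{k=j}^{N-1}\sum_{l=0}^{k}\binom kl\Big(1-\frac1M\Big)^{l}\Big(\frac1M\Big)^{k-l}q_l(M-1).\tag{2}$$

*Proof.* Call an agent's top object at the start her *favourite*. For a set $J$ of agents, let $Q(J)$ count the sequenceable allocations in which no member of $J$ gets her favourite. We prove by induction on $M$, for all neutral instances at once, that $\mathbb E\,Q(J)=q_{|J|}(M)$ whenever $|J|<N$. For $M=0$ there is just the empty allocation.

Let $M\ge1$, $|J|=k$ and $i\notin J$. Let $o$ be the favourite of $i$, and let $J'$ consist of the members of $J$ whose favourite is not $o$. The difference $Q(J)-Q(J+i)$ counts those allocations counted by $Q(J)$ in which $i$ gets $o$. By Lemma 1, they correspond bijectively to the sequenceable allocations of the residual instance after $(i,o)$ in which no member of $J'$ gets her favourite.

Condition on $o$ and $J'$. This imposes a separate condition on each agent, and each condition is invariant under permutations fixing $o$. So the residual instance is again neutral. Moreover, $|J'|$ is binomial with parameters $k$ and $1-1/M$. By induction, $\mathbb E[Q(J)-Q(J+i)]$ is the inner sum of (2).

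Finally, $Q(\{1,\dots,N\})=0$, since the first picker gets her favourite. Adding the missing agents to $J$ one at a time gives (2). ∎

**Example 3.** The experiments of [4] use 3 agents and 10 objects. At this size, (2) gives about $1044$ sequenceable allocations on average, out of $59049$.

Define the Hermite polynomials by $\mathrm{He}_0=1$, $\mathrm{He}_1=x$ and $\mathrm{He}_{j+1}=x\,\mathrm{He}_j-j\,\mathrm{He}_{j-1}$. The next result is proved in the appendix.

**Proposition 7.** *(a) For all $N\ge2$ and $M\ge1$, we have $s(N,M)\le e^{6\sqrt{NM}}$.*

*(b) Fix $N\ge2$, and let $h$ be the largest zero of $\mathrm{He}_N$. As $M\to\infty$,*
$$s(N,M)=\Theta\Big(M^{\,h^2/12-(N-1)/3}\;e^{2h\sqrt M}\Big).$$

For $N=2$ the order is $M^{-1/4}e^{2\sqrt M}$. This case is essentially the count of increasing subsequences of a random permutation by Lifschitz and Pittel [10], and we do not claim it as new. For $N=3$ the order is $M^{-5/12}e^{2\sqrt{3M}}$.

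These bounds also add to what is known for additive agents. Draw their rankings of the objects independently and uniformly. Then a single list of allocations, of expected length at most $e^{6\sqrt{NM}}$, contains all the Pareto-optimal and competitive allocations for *every* choice of weights inducing these rankings.

We can now separate the three levels of the scale of efficiency.

**Corollary 2.** *Fix $N\ge2$ and $\delta>0$, and let $h$ be as above. Let the utilities be additive, with independent uniform weights in $[0,1]$. With probability tending to 1 as $M\to\infty$:*

- *the number of sequenceable allocations lies between $2^{\sqrt M}$ and $e^{(2h+\delta)\sqrt M}$;*
- *at most a fraction $2^{-(1-\delta)\sqrt M}$ of them are Pareto-optimal.*

*Proof.* The upper bound follows from Proposition 7 and Markov's inequality.

Let $o_1,\dots,o_L$ be a longest list of objects that agents 1 and 2 both rank in this order. Then $L$ is the length of a longest increasing subsequence of a uniform permutation, so $L/\sqrt M\to2$ in probability [11, 13]. For $t=1,\dots,L$, let each of the two agents pick until $o_t$ is her top object, and then let either of them take it. No later object of the list is picked in the meantime. Completing these executions gives $2^L$ distinct allocations.

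For the last claim we use a theorem of Brunsch and Röglin [6, Theorem 1]. Consider a fixed number $d$ of linear objectives on a subset of $\{0,1\}^n$. Suppose that each coefficient is either fixed at zero or drawn independently from a quasiconcave density on $[-1,1]$ bounded by $\phi$. Then the expected number of Pareto-optimal objective vectors is $O(n^{d^3+d^2+d}\phi^d)$.

Take $n=NM$, $d=N$ and $\phi=1$. Distinct allocations almost surely have distinct utility vectors. By Markov's inequality, the number of Pareto-optimal allocations is thus bounded by a polynomial in $M$ with probability tending to 1. ∎

## 7 Conclusion

Efficient allocations remain sequenceable well beyond additive preferences. For a monotone utility facing additive opponents, coherence is exactly what makes all Pareto-optimal allocations freely sequenceable, and strict coherence does the same for competitive allocations. For submodular utilities, the worst-case loss is determined by the curvature. In neutral random instances with a fixed number of agents, the expected number of sequenceable allocations is superpolynomial but subexponential.

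Some questions remain open. For utilities with ties, we have not characterized ordinary, as opposed to free, sequenceability. Our converse for equilibria uses unequal budgets, so the domain for CEEI alone may be larger. Finally, Proposition 4 bounds the loss of utilitarian welfare by a factor $1+c$, but our example does not show that this is tight for the sum of utilities.

## Appendix

This appendix proves Proposition 7. Vectors and matrices are indexed by $0,\dots,N-1$.

### Proof of part (a)

Put $r_t=\sqrt{N/t}$ and $\xi_t=r_t/(1+r_t)$. We construct numbers $\gamma_t$ with $q_j(t)\le\gamma_t\xi_t^{\,j}$ for all $j$. Since $q_j(1)=N-j$, we can take $\gamma_1=N\xi_1^{-N}$.

For $t\ge2$, let $\eta=1/t+(1-1/t)\xi_{t-1}$, so that $\xi_t\le\eta<1$. By (2) and the binomial theorem,
$$q_j(t)\le\gamma_{t-1}\frac{\eta^j}{1-\eta}.$$
We can therefore take $\gamma_t=\gamma_{t-1}(\eta/\xi_t)^N/(1-\eta)$. Now
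$$\frac1{1-\eta}=\frac t{t-1}(1+r_{t-1}),\qquad \frac\eta{\xi_{t-1}}=1+\frac1{t\,r_{t-1}}.$$
Telescoping gives
$$\gamma_M=NM\,\xi_M^{-N}\prod_{t=2}^M(1+r_{t-1})\Big(1+\frac1{t\,r_{t-1}}\Big)^N.$$
Since $N/(t\,r_{t-1})\le r_{t-1}$ and $\sum_{t\le M}r_t\le2\sqrt{NM}$, the product over $t$ is at most $e^{4\sqrt{NM}}$. Each of $NM$ and $\xi_M^{-N}=(1+\sqrt{M/N})^N$ is at most $e^{\sqrt{NM}}$. Hence $q_0(M)\le e^{6\sqrt{NM}}$. ∎

### Proof of part (b)

Implied constants may depend on $N$.

**Rescaling.** Put $\varepsilon=M^{-1/2}$ and $z_j(M)=M^{j/2}q_j(M)$. For $M\ge2$, equation (2) becomes $z(M)=T_M\,z(M-1)$, where
$$T_M(j,l)=\varepsilon^{\,l-j}(1-\varepsilon^2)^{l/2}\sum_{k=\max(j,l)}^{N-1}\binom kl\varepsilon^{2(k-l)}\ \ge\ 0.$$
Expanding each entry gives $T_M=I+\varepsilon H+\varepsilon^2K+O(\varepsilon^3)$. The nonzero entries of $H$ and $K$, for indices in range, are
$$H(j,j+1)=1,\qquad H(j,j-1)=j,$$
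$$K(j,j+2)=1,\qquad K(j,j-2)=\binom j2,\qquad K(j,j)=\frac j2+1-N\,\mathbf 1_{\{j=N-1\}}.$$

**An approximate solution.** Let $v_j=\mathrm{He}_j(h)$ and $v^*_j=v_j/j!$. These numbers are positive, because the zeros of consecutive Hermite polynomials strictly interlace. The three-term recurrence and $\mathrm{He}_N(h)=0$ give $Hv=hv$ and $v^*H=hv^*$.

An eigenvector of $H$ for $h$ is determined by its first coordinate. So the range of $H-hI$ is the hyperplane orthogonal to $v^*$. With $\kappa=v^*Kv/(v^*v)$, there is therefore a vector $w$ satisfying
$$(H-hI)w=(\kappa I-K)v.$$

Put $g(M)=v+\varepsilon w$ and $\lambda_M=1+h\varepsilon+\kappa\varepsilon^2$. Since $g(M-1)=g(M)+O(\varepsilon^3)$, comparing coefficients gives
$$T_M\,g(M-1)=\lambda_M\,g(M)+O(\varepsilon^3).$$
For large $M$, the coordinates of $g(M)$ are positive and bounded away from zero. Thus, for some $C$ and all $M$ beyond some $M_0$, we have coordinatewise
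$$0<(1-C\varepsilon^3)\lambda_Mg(M)\le T_M\,g(M-1)\le(1+C\varepsilon^3)\lambda_Mg(M).$$

The vector $z(M_0)$ is positive by (2), so it lies between two positive multiples of $g(M_0)$. The matrices $T_M$ are nonnegative, and $\sum M^{-3/2}$ converges. Iterating the inequalities yields
$$s(N,M)=z_0(M)=\Theta\Big(\prod_{M_0<t\le M}\lambda_t\Big)=\Theta\big(M^{\kappa-h^2/2}e^{2h\sqrt M}\big),\tag{3}$$
where we used $\log\lambda_t=ht^{-1/2}+(\kappa-h^2/2)t^{-1}+O(t^{-3/2})$.

**The value of $\kappa$.** The Christoffel–Darboux formula gives
$$F(x):=\sum_{j<N}\frac{v_j\,\mathrm{He}_j(x)}{j!}=\frac{v_{N-1}}{(N-1)!}\cdot\frac{\mathrm{He}_N(x)}{x-h}.$$
We also use the standard identities $\mathrm{He}_j'=j\,\mathrm{He}_{j-1}$ and $\mathrm{He}_j''=x\,\mathrm{He}_j'-j\,\mathrm{He}_j$. The first gives
$$v^*v=F(h)=\frac{N\,v_{N-1}^2}{(N-1)!}.\tag{4}$$
The second gives $\mathrm{He}_N''(h)=h\,\mathrm{He}_N'(h)$ and $\mathrm{He}_N'''(h)=(h^2+1-N)\,\mathrm{He}_N'(h)$. Taylor expansion at $h$ then shows that
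$$F'(h)=\frac h2\,F(h),\qquad F''(h)=\frac{h^2+1-N}3\,F(h).$$
Applying the same two identities to the sum defining $F$, we get
$$\sum_{j=2}^{N-1}\frac{v_jv_{j-2}}{(j-2)!}=F''(h),\qquad\sum_{j<N}\frac{j\,v_j^2}{j!}=hF'(h)-F''(h).$$

The off-diagonal entries of $K$ thus contribute $\tfrac32F''(h)$ to $v^*Kv$. By (4), the diagonal terms $1-N\mathbf 1_{\{j=N-1\}}$ contribute zero in total. The terms $j/2$ contribute $\tfrac12(hF'(h)-F''(h))$. Hence
$$\kappa=\frac{\tfrac h2F'(h)+F''(h)}{F(h)}=\frac{7h^2}{12}-\frac{N-1}3.$$
Substituting this into (3) completes the proof. ∎
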